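# Sharp limits for confidence surfaces in fluorescence microscopy with a bead-calibrated point-spread function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence surfaces for deconvolved fluorescence images are usually computed as if the point-spread function (PSF) were known. In practice it is measured from the image of a bead, whose Fourier transform vanishes on infinitely many circles.

In this paper the minimax width of confidence surfaces is determined, up to constants, for calibration with any finite set of beads. The specimen has a weighted summable Fourier transform, and the PSF is nonparametric and ordinary smooth with a polynomial bound on its tails. The lower bound holds for every field of view, and the matching estimator needs a polynomially large one. One borderline tail index is excluded when the bead images have no background light.

The width can depend on the arithmetic of the diameters. Consider smoothness 2, an isotropic PSF with degree of ill-posedness 3 and tails of Airy type, background light, and a bead exposure proportional to the pixel density $N$. Then one bead gives width $N^{-1/7}$, whereas a known PSF gives $(\log N/N)^{1/6}$. Two beads restore the latter order if and only if the ratio of their diameters is a fraction $p/q$ with $p+q$ odd.

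**Key words:** calibration, confidence bands, deconvolution, Diophantine approximation, fluorescence microscopy, minimax lower bound

## 1 Introduction

In live cell imaging one has to decide which differences between two frames reflect a change in the specimen. Bissantz, Bissantz and Proksch, cited below as BBP, base this decision on uniform confidence surfaces for $f$ in the model

$$Y\sim\mathrm{Poisson}\big((f*\psi)(x)\big).$$

Their theory takes the PSF $\psi$ as known. For their data it is estimated from a solid bead of 200 nm diameter, imaged with about 50 times as many pixels per unit area as the cells. The estimate is then treated as exact, on the grounds that additional data on the PSF leave the rates of convergence intact (BBP, Section 3.3).

This is known to be true when the error distribution can be sampled directly. For one-dimensional density deconvolution with smoothness $s$, degree of ill-posedness $\beta$ and $m$ observed errors, the additional minimax squared error is $m^{-\min(1,s/\beta)}$ (Neumann (1997), Johannes (2009)). Hence a calibration sample as large as the main sample suffices. Hoffmann and Reiss (2008) treat noisy operators, and Kato and Sasaki (2018) construct confidence bands.

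A bead, however, is not a point source. Its image is $b*\psi$, and the Fourier transform of the bead profile $b$ has zeros. Microscopists are aware of the effect of bead size (Alemán-Castañeda et al. (2022), Ajdenbaum et al. (2023)). The closest statistical work is Hall and Qiu (2007), who estimate the PSF itself from a known test pattern. For a known kernel with Fourier zeros, Hall and Meister (2007) show that the zeros can affect the rate, and Belomestny and Goldenshluger (2021) show that this depends on the tails of the target. Combining kernels without common zeros is the idea of multichannel deconvolution (Berenstein and Patrick (1990), Casey and Walnut (1994)). Diophantine effects on minimax rates were found by Johnstone and Raimondo (2004) for periodic boxcar blur. We know of no earlier minimax result for the specimen when the PSF is calibrated with beads.

The purpose of this paper is to find out how narrow confidence surfaces can be once calibration is accounted for. Under the assumptions of Section 2.2, we show that the minimax width is the known-PSF width plus an explicit calibration term. We evaluate this term for one bead and for the best sets of beads. In a range of parameters that includes the example in the abstract, a set of beads is optimal exactly if its radii satisfy an integer relation with odd coefficient sum. In that range the ratio $2:1$ is optimal, while $3:1$ and all irrational ratios lose a power of the exposure. This contrasts with periodic boxcar blur, where rational widths are the unfavourable ones.

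Section 2 contains the model, the estimator and the theorems. They are applied to the parameters of BBP in Section 3 and discussed in Section 4. Auxiliary results are collected in Section 5, and all proofs are given in Section 6.

## 2 Statistical modeling and mathematical preliminaries

We write $\mathcal F\varphi(\xi)=\int e^{-i\xi\cdot x}\varphi(x)\,dx$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The supremum norm on $Q=[0,1]^2$ is $\|\cdot\|_Q$. A frame consists of independent counts

$$Y_j\sim\mathrm{Poisson}\big((f*\psi)(x_j)\big),\qquad x_j=j/\sqrt N\in[-V,V]^2,\quad j\in\mathbb Z^2. \tag{1}$$

This is the model of BBP, with $\sqrt N=na_n$ and $V=1/a_n$ in their notation. We allow $V=\infty$.

The beads are uniformly labeled balls with known radii $r_1,\dots,r_K$. The unit of length is chosen so that $r_k\le1$. Projected to the image plane, bead $k$ has the probability density $b_k(x)=3(2\pi r_k^3)^{-1}(r_k^2-|x|^2)_+^{1/2}$, and

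$$\mathcal Fb_k(\xi)=B(r_k|\xi|),\qquad B(z)=3(\sin z-z\cos z)/z^3 .$$

Independently of each other and of (1), we observe Poisson point processes $Z_1,\dots,Z_K$ on $\mathbb R^2$ with intensities

$$m(\kappa+b_k*\psi). \tag{2}$$

Here $m\ge1$ is the exposure and $\kappa\ge0$ is a known background level. Lower bounds in this model remain valid if the bead images are cropped or binned into pixels.

Let $z_1<z_2<\dots$ be the positive zeros of $B$, and put

$$D_k(R)=\min_l|R-z_l/r_k|,\qquad D(R)=\max_kD_k(R).$$

A frequency $R$ with $D(R)=0$ is called *blind*.

The smoothness $s$, the degree of ill-posedness $\beta$, the tail index $a$ and a constant $M$ are specified in Section 2.2. We set $\iota=1$ if the PSF is known to be isotropic, and $\iota=0$ otherwise. Constants $c,C$, and those hidden in $\asymp$, may depend on all fixed parameters but never on $N$, $m$, $V$ or the variables $R,T$ below.

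### 2.1 Estimation

For $R>0$ and $T\ge1$ let $U=\min\{T,1/D(R)\}$ and

$$\tau(R,T)=(RT)^{-\iota/2}T^{-a},\qquad \sigma(R,T)=(RT)^{-\iota/2}\langle R\rangle^2\,U\sqrt{\frac{\kappa T^2+T^{-a}}{m}} .$$

The first quantity measures how much the light at distance $T$ can contribute to $\mathcal F\psi$ at frequency $R$. The second is the precision with which the beads measure this contribution. Put $\theta_0=a/(2a+2)$ if $\kappa>0$ and $\theta_0=1/2$ if $\kappa=0$, and define

$$A_m(R)=\sup_{T\ge1}\min\{\tau(R,T),\sigma(R,T)\},\qquad \Omega_m=m^{-\theta_0}+\sup_{R\ge1}R^{-s}\min\{1,R^\beta A_m(R)\}. \tag{3}$$

Fix a smooth radial function $0\le\chi\le1$ that equals 1 for $|x|\le2$ and 0 for $|x|\ge3$. Given a unit vector $v$, let $E_R(x)=e^{iRv\cdot x}$ if $\iota=0$. If $\iota=1$, let $E_R$ be the average of this function over all $v$.

Let $\xi=Rv$, where $R\ge1$ is not blind. Choose $k$ with $D_k(R)=D(R)$, a zero $R_*=z_l/r_k$ nearest to $R$, and $T\ge1$ with $\tau(R,T)=A_m(R)$. Put

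$$\Phi_\xi(x)=\chi(x/T)\,\frac{E_R(x)-E_{R_*}(x)}{B(r_kR)} . \tag{4}$$

The subtracted wave is annihilated by the bead, and it keeps $\Phi_\xi$ bounded as $R$ approaches $R_*$. For $|\xi|<1$ take $k=1$, $T=m^{\theta_0/a}$ and $\Phi_\xi(x)=\chi(x/T)e^{i\xi\cdot x}/\mathcal Fb_1(\xi)$. For almost every $\xi$ this defines an estimator of $\mathcal F\psi(\xi)$,

$$\hat\Psi(\xi)=\frac1m\int\overline{\Phi_\xi}\,dZ_k-\kappa\int\overline{\Phi_\xi}\,dx .$$

Let

$$h=(\log N/N)^{1/(2s+2\beta+2)},\qquad \rho=N^{(1+a)/(2a)} .$$

Following the truncation idea of Neumann (1997), set $u(\xi)=1/\hat\Psi(\xi)$ if $|\xi|\le1/h$ and $|\hat\Psi(\xi)|\ge\langle\xi\rangle^{-\beta}/(2M)$. Otherwise set $u(\xi)=0$. For $V\ge3\rho$ the specimen is estimated by

$$\hat f(x)=\mathrm{Re}\,\frac1{(2\pi)^2}\int u(\xi)\hat G(\xi)e^{i\xi\cdot x}d\xi,\qquad \hat G(\xi)=\frac1N\sum_jY_j\,\chi(x_j/\rho)e^{-i\xi\cdot x_j}. \tag{5}$$

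### 2.2 Assumptions

**Assumption 1.** For fixed $s>0$ and $L>1$, the specimen belongs to the class $\mathcal S$ of real functions $f(x)=\int e^{i\xi\cdot x}\mu(d\xi)$ with $f\ge1$ and $\|f\|_s:=\int\langle\xi\rangle^s\,d|\mu|\le L$. We write $\ell=(1+L)/2$.

**Remark 1.** This is a uniform version of the smoothness condition 1(i) of BBP, together with the positive lower bound in their condition 1(iii). A measure $\mu$ is used in order to admit a constant background. Their integrability condition 1(ii) is incompatible with that lower bound and is not imposed.

**Assumption 2.** For fixed $\beta\ge1$, $a>0$ and $M>1$, the PSF belongs to $\mathcal P_\iota$. Here $\mathcal P_0$ is the class of probability densities with

$$M^{-1}\langle\xi\rangle^{-\beta}\le|\mathcal F\psi(\xi)|\le M\langle\xi\rangle^{-\beta}\quad(\xi\in\mathbb R^2),\qquad\int_{|x|>T}\psi\le MT^{-a}\quad(T\ge1), \tag{6}$$

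and $\mathcal P_1$ consists of its radial members.

**Assumption 3.** There is a radial probability density $\psi_0$ that satisfies (6) with $M/2$ in place of $M$, and for which $\mathcal F\psi_0>0$ and $\psi_0(x)\ge c\langle x\rangle^{-2-a}$.

**Remark 2.** Assumption 3 holds for all large $M$. Take the density with Fourier transform $\langle\lambda\xi\rangle^{-\beta}$, which for $\beta=3$ is the Laplace-type PSF of BBP. Mix it with any fixed proportion, however small, of the halo $a(2\pi)^{-1}\langle x\rangle^{-2-a}$. The halo is a scale mixture of normal densities with integrable derivatives of all orders, so its transform is positive and decays rapidly.

The value $a=1$ is the tail index of the Airy pattern (Born and Wolf (1999), Section 8.5.2).

### 2.3 Theoretical results

Fix $\alpha\in(0,1/2)$. Let $w_{N,m}$ be the infimum of all $w$ for which some estimator $\tilde f$, based on (1) and (2), satisfies

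$$\mathbb P_{f,\psi}\big(\|\tilde f-f\|_Q\le w\big)\ge1-\alpha\quad\text{for all }(f,\psi)\in\mathcal S\times\mathcal P_\iota .$$

This is the minimax half-width of confidence surfaces over $Q$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $a\ne2-\iota$ if $\kappa=0$. For all sufficiently large $N$ and all $m\ge1$ the following statements hold.*

*(i) For every $V\le\infty$, $\;w_{N,m}\ge c(h^s+\Omega_m)$.*

*(ii) If $V\ge3\rho$, the estimator (5) satisfies $\sup_{\mathcal S\times\mathcal P_\iota}\mathbb E\|\hat f-f\|_Q\le C(h^s+\Omega_m)$. Consequently $w_{N,m}\asymp h^s+\Omega_m$.*

The proof also shows that $h^s$ is the minimax width when $\psi=\psi_0$ is known; compare Lounici and Nickl (2011) for densities. Thus $\Omega_m$ is the price of calibration.

### 2.4 Choice of the beads

Define $\theta_1$, $\theta_2$ and $\Delta$ as follows.

| | $\theta_1$ | $\theta_2$ | $\Delta$ |
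|---|---|---|---|
| $\kappa>0$ | $\dfrac{2a+\iota}{4a+8}$ | $\dfrac{2a+\iota}{4a+4}$ | $2$ |
| $\kappa=0$ | $\min\Big\{\dfrac{2a+\iota}{2a+4},\dfrac12\Big\}$ | $\dfrac12$ | $2-\iota-a$ |

For $i=1,2$ put

$$\lambda_i=4+\frac{\beta-\iota/2}{\theta_i},\qquad\gamma_i=\min\{\theta_0,\theta_i,s/\lambda_i\}.$$

**Theorem 2.** *For every finite set of beads, $cm^{-\gamma_2}\le\Omega_m\le Cm^{-\gamma_1}$. For a single bead, $\Omega_m\asymp m^{-\gamma_1}$. For two beads with $r_2/r_1=p/q$, where $p,q$ are integers and $p+q$ is odd, $\Omega_m\asymp m^{-\gamma_2}$.*

We say that the radii satisfy an *odd relation* if $\sum n_kr_k=0$ for some integers $n_k$ whose sum is odd. For two beads this is the condition on $p/q$ in Theorem 2.

**Theorem 3.** *Suppose that $\Delta>0$ and $s\le\lambda_2\min\{\theta_0,\theta_1\}$, so that $\gamma_i=s/\lambda_i$.*

*(i) A finite set of beads attains the best order $\Omega_m=O(m^{-s/\lambda_2})$ if and only if its radii satisfy an odd relation.*

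*(ii) Let $\lambda_3=\min\{\lambda_1,\lambda_2+\Delta\}>\lambda_2$. Every pair of beads without an odd relation has*

$$\limsup_{m\to\infty}m^{s/\lambda_3}\Omega_m>0 .$$

*For Lebesgue almost every ratio $r_2/r_1$ this exponent is exact: $\Omega_m=O(m^{-s/\lambda_3+\epsilon})$ for all $\epsilon>0$.*

### 2.5 Regions of significant change

The next result shows that the calibration error also limits the detection of changes, and that it does not disappear for a fixed localized specimen.

**Theorem 4.** *Let Assumptions 1–3 hold and let $\eta>0$. The following statements hold for all $N$ and $V$, with $c>0$ depending on $\eta$.*

*(i) For each $m\ge1$ there are $f_0,f_1\in\mathcal S$ and $\psi_1\in\mathcal P_\iota$ with*

$$f_0=\ell\text{ on }Q,\qquad\|f_1-\ell\|_Q\ge c\,\Omega_m,\qquad f_0*\psi_0=f_1*\psi_1,$$

*such that the laws of the bead images under $\psi_0$ and $\psi_1$ have total variation distance at most $\eta$.*

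*(ii) Let $\kappa>0$ and let $R_*$ be blind. Fix $f=\ell+d$, where $d$ is real and integrable, $\|d\|_s\le(L-1)/2$, and $\mathcal Fd$ is not identically zero on $|\xi|=R_*$. Consider any confidence surfaces with coverage at least $1-\alpha$ over $\mathcal S\times\mathcal P_1$. For large $m$, under $(f,\psi_0)$ and with probability at least $1-2\alpha-\eta$, their width at some point of $Q$ is at least $c\,m^{-(2a+3)/(4a+8)}$. Here $c$ also depends on $d$.*

In (i), suppose that an earlier frame shows the constant specimen $\ell$. Then a level $\alpha$ test of "no change on $Q$" has power at most $\alpha+\eta$ against some change of size at least $c\,\Omega_m$, even if both frames are free of noise. The exponent in (ii) is smaller than $1/2$ for every $a$.

## 3 Results for live cell imaging

The PSF used by BBP is isotropic with $\beta=3$, and $s=2$ is the least smoothness admitted in their Theorem 2. We add background light and allow tails of Airy type. A bead image with a fixed multiple of the pixel density of the frames corresponds to $m\asymp N$.

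**Corollary 1.** *Let Assumptions 1–3 hold with $s=2$, $\beta=3$, $a=1$ and $\iota=1$. Let $\kappa>0$, $V\ge3N$, and let $m$ be a fixed multiple of $N$.*

*(i) With one bead, $w_{N,m}\asymp N^{-1/7}$.*

*(ii) With two beads, $w_{N,m}$ has the known-PSF order $(\log N/N)^{1/6}$ if and only if $r_2/r_1=p/q$ with $p+q$ odd. For every other ratio, $\limsup_NN^{3/19}w_{N,m}>0$.*

Indeed, here $\theta_0=\theta_1=1/4$, $\theta_2=3/8$, $\lambda_1=14$, $\lambda_2=32/3$ and $\lambda_3=38/3$. Theorems 1–3 apply, and

$$\frac17<\frac3{19}<\frac16<\frac3{16}.$$

A single bead needs an exposure of order $(N/\log N)^{7/6}$ before the PSF may be treated as known. A 100 nm bead together with a 200 nm bead needs only $(N/\log N)^{8/9}$.

A loss can also occur without background light. For $\kappa=0$, $\iota=0$ and the same $s,\beta,a$, one bead gives $\gamma_1=2/13<1/6$, and the ratio $2:1$ gives $\gamma_2=1/5>1/6$.

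## 4 Discussion

Whether a measured PSF may be treated as known depends on its tails. As $a\to\infty$, $\gamma_1$ tends to $\min\{1/2,\,s/(2\beta+4-\iota)\}$. For $s>1$ and sufficiently light tails, one bead with $m\asymp N$ therefore suffices, in agreement with the practice of BBP. For the Airy-type tails of Corollary 1 it does not, whichever estimator or bootstrap is used.

The parity condition is an asymptotic statement about exactly known radii. If the ratio differs from 2 by $\epsilon$, then $D(R)$ remains bounded away from zero for $R\le c/|\epsilon|$, so the benefit persists over that range of frequencies.

The lower bounds do not apply if the PSF is known to lie in a parametric family. As in BBP, the model has no hard diffraction limit. The estimator (5) uses the parameters of the classes, and we make no claim about adaptation or optimal constants.

## 5 Auxiliary results

**Lemma 1.** *(i) We have $z_1>4$ and $z_l=(l+\frac12)\pi+O(1/l)$, so the functions $D_k$ are bounded. Moreover $|\mathcal Fb_k(\xi)|\asymp\langle\xi\rangle^{-2}D_k(|\xi|)$, and each partial derivative of $\mathcal Fb_k$, of any order, is $O(\langle\xi\rangle^{-2})$.*

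*(ii) Put $J(R,x)=(1+R|x|)^{-\iota/2}$. Then $|E_R(x)|\le CJ(R,x)$ and $|\partial_RE_R(x)|\le C|x|J(R,x)$.*

*(iii) Let $\varphi$ be a radial Schwartz function, $T\ge1$, and $W_k(R,\cdot)=b_k*\big(E_R\,\varphi(\cdot/T)\big)$. For every fixed $\nu>0$,*

$$|W_k(R,x)|+T^{-1}|\partial_RW_k(R,x)|\le C\langle R\rangle^{-2}\big(D_k(R)+T^{-1}\big)J(R,x)\langle x/T\rangle^{-\nu}. \tag{7}$$

**Lemma 2.** *Let Assumption 2 hold, and let $a\neq2-\iota$ if $\kappa=0$. For almost all $|\xi|\le1/h$,*

$$\mathbb E|u(\xi)\mathcal F\psi(\xi)-1|\le C\langle\xi\rangle^s\,\Omega_m .$$

For the next lemma fix a radial Schwartz function $\varphi$ such that $0\le\mathcal F\varphi\le1$, $\mathcal F\varphi=1$ on $|\zeta|\le1/2$, and $\mathcal F\varphi=0$ on $|\zeta|\ge1$.

**Lemma 3.** *Let Assumption 3 hold. There is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $R>0$, $T\ge2\max\{1,1/R\}$ and*

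$$0<A\le\min\{\langle R\rangle^{-\beta},\tau(R,T),\sigma(R,T)\}.$$

*Define*

$$\delta(x)=\varepsilon A(RT)^\iota T^{-2}\varphi(x/T)\,\mathrm{Re}\,E_R(x),\qquad\psi_1=\psi_0+\delta,\qquad\Theta=\mathcal F\delta/\mathcal F\psi_1 .$$

*Then, with constants that do not depend on $\varepsilon$ or $A$:*

*(i) $\psi_1\in\mathcal P_\iota$, and the Kullback–Leibler divergence of the bead images under $\psi_1$ from those under $\psi_0$ is at most $C\varepsilon^2$.*

*(ii) $\Theta$ is continuous, even, and supported in the ring $\big||\xi|-R\big|\le1/T$. It satisfies $0\le\Theta\le\min\{1,C\varepsilon A\langle R\rangle^\beta\}$ and $\Theta(Rv)\ge c\varepsilon A\langle R\rangle^\beta$.*

*(iii) If $\iota=1$, then $\Theta$ is radial and $\int\Theta\ge c\varepsilon A\langle R\rangle^\beta R/T$.*

**Lemma 4.** *(i) $\liminf_{R\to\infty}D(R)>0$ if and only if the radii satisfy an odd relation.*

*(ii) For a pair with an odd relation, $\inf_{R\ge1}D(R)>0$.*

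*(iii) For any other pair, $D(R)\le C/R$ along a sequence $R\to\infty$.*

*(iv) For almost every ratio $r_2/r_1$ and every $\epsilon>0$, there is $c>0$ with $D(R)\ge cR^{-1-\epsilon}$ for all $R\ge1$.*

## References

Ajdenbaum, J., Chouzenoux, E., Lefort, C., Martin, S., and Pesquet, J.-C. (2023). A novel variational approach for multiphoton microscopy image restoration: from PSF estimation to 3D deconvolution. arXiv:2311.18386.

Alemán-Castañeda, L. A., et al. (2022). Using fluorescent beads to emulate single fluorophores. arXiv:2209.08950.

Baker, A. (1975). *Transcendental Number Theory*. Cambridge University Press.

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, 49:615–649.

Berenstein, C. A. and Patrick, E. V. (1990). Exact deconvolution for multiple convolution operators. *Proc. IEEE*, 78:723–734.

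Bissantz, K., Bissantz, N., and Proksch, K. Monitoring of significant changes over time in fluorescence microscopy imaging of living cells. Manuscript.

Born, M. and Wolf, E. (1999). *Principles of Optics*, 7th edition. Cambridge University Press.

Casey, S. D. and Walnut, D. F. (1994). Systems of convolution equations, deconvolution, Shannon sampling, and the wavelet and Gabor transforms. *SIAM Rev.*, 36:537–577.

Cassels, J. W. S. (1957). *An Introduction to Diophantine Approximation*. Cambridge University Press.

Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. *Ann. Statist.*, 35:1535–1558.

Hall, P. and Qiu, P. (2007). Nonparametric estimation of a point-spread function in multivariate problems. *Ann. Statist.*, 35:1512–1534.

Hoffmann, M. and Reiss, M. (2008). Nonlinear estimation for linear inverse problems with error in the operator. *Ann. Statist.*, 36:310–336.

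Johannes, J. (2009). Deconvolution with unknown error distribution. *Ann. Statist.*, 37:2301–2323.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.*, 32:1781–1804.

Kato, K. and Sasaki, Y. (2018). Uniform confidence bands in deconvolution with unknown error distribution. *J. Econometrics*, 207:129–161.

Khinchin, A. Ya. (1964). *Continued Fractions*. University of Chicago Press.

Lounici, K. and Nickl, R. (2011). Global uniform risk bounds for wavelet deconvolution estimators. *Ann. Statist.*, 39:201–231.

Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Stat.*, 7:307–330.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## 6 Proofs

Two standard facts are used repeatedly. First, the Kullback–Leibler divergence of a Poisson law with intensity $\Lambda_1$ from one with intensity $\Lambda_0$ is at most $\int(\Lambda_1-\Lambda_0)^2/\Lambda_0$. Second, if $H\in L^2$ has spectrum in $[-\pi\sqrt N,\pi\sqrt N]^2$, then Parseval's identity gives

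$$N^{-1}\sum_{j\in\mathbb Z^2}|H(x-x_j)|^2=\|H\|_2^2\quad\text{for all }x. \tag{8}$$

Note that $1\le1/h\le\sqrt N$ for $N\ge3$.

### 6.1 Proofs of the main results

#### Proof of Theorem 1

**Step 1: The bias and the calibration error.** Let $f_\rho=f\chi(\cdot/\rho)$ and $g_\rho=(f*\psi)\chi(\cdot/\rho)$. Then $f_\rho=f$ on $Q$, and

$$\mathcal Ff_\rho(\xi)=\int\rho^2\mathcal F\chi(\rho(\xi-\omega))\,\mu(d\omega).$$

The same formula with $\mathcal F\psi(\omega)\mu(d\omega)$ in place of $\mu(d\omega)$ gives $\mathcal Fg_\rho$. Since $\langle\xi\rangle\le2\langle\omega\rangle\langle\xi-\omega\rangle$,

$$\int\langle\xi\rangle^s|\mathcal Ff_\rho|\le C,\qquad\int\langle\xi\rangle^{s+\beta}|\mathcal Fg_\rho|\le C. \tag{9}$$

By (6), $|\mathcal F\psi(\xi)-\mathcal F\psi(\omega)|\le T|\xi-\omega|+2MT^{-a}$ for all $T\ge1$. This difference is therefore at most $C|\xi-\omega|^{a/(1+a)}$, and

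$$\int|\mathcal Fg_\rho-\mathcal F\psi\,\mathcal Ff_\rho|\le C\rho^{-a/(1+a)}=CN^{-1/2}.$$

Poisson summation gives $\mathbb E\hat G(\xi)=\sum_{l\in\mathbb Z^2}\mathcal Fg_\rho(\xi+2\pi\sqrt N\,l)$ almost everywhere. By (9) and $\beta\ge1$,

$$\int_{|\xi|\le1/h}|\mathbb E\hat G-\mathcal Fg_\rho|\le\int_{|\xi|\ge\pi\sqrt N}|\mathcal Fg_\rho|\le CN^{-1/2}.$$

We have $|u|\le Ch^{-\beta}$ and $h^{-\beta}N^{-1/2}\le h^s$. Writing $Z$ for all bead images, it follows that

$$\|\mathbb E(\hat f\mid Z)-f\|_Q\le Ch^s+C\int|u\,\mathcal F\psi-1|\,|\mathcal Ff_\rho| .$$

By (9), the part of this integral over $|\xi|>1/h$ is at most $Ch^s$. By (9) and Lemma 2, the remaining part has expectation at most $C\Omega_m$.

**Step 2: The noise in the frame.** Condition on $Z$ and let $H=\mathcal F^{-1}u$. Then

$$S(x):=\hat f(x)-\mathbb E(\hat f(x)\mid Z)=N^{-1}\sum_j(Y_j-\mathbb EY_j)\,\chi(x_j/\rho)\,\mathrm{Re}\,H(x-x_j).$$

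Here $\mathbb EY_j\le L$ and $\|H\|_\infty\le Ch^{-\beta-2}$. By (8), a derivative of $S$ of order $i\le3$ has variance at most $Ch^{-2\beta-2-2i}/N$ at each point.

Take a grid in $Q$ of mesh $h^3$. By Bernstein's inequality for Poisson variables, the expected maximum of $|S|$ on the grid is at most

$$C\Big(h^{-\beta-1}\sqrt{\log N/N}+h^{-\beta-2}\log N/N\Big)\le Ch^s .$$

Sobolev's inequality on $Q$ gives $\mathbb E\|\nabla S\|_Q\le Ch^{-\beta-4}N^{-1/2}$. Passing from the grid to $Q$ thus costs at most $Ch^{-\beta-1}N^{-1/2}\le Ch^s$.

Together with Step 1 this proves the risk bound in (ii). Markov's inequality gives the upper bound on $w_{N,m}$. The same two steps, with $u=1/\mathcal F\psi$ on $|\xi|\le1/h$, give the bound $Ch^s$ for a known PSF.

**Step 3: The lower bound $\Omega_m$.** Apply Theorem 4(i), which is proved below, with $\eta<1-2\alpha$. The frame has the same law under $(f_0,\psi_0)$ and $(f_1,\psi_1)$.

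If $2w<\|f_0-f_1\|_Q$, the events $\{\|\tilde f-f_i\|_Q\le w\}$, $i=0,1$, are disjoint. Their probabilities under the respective pairs sum to at most $1+\eta<2(1-\alpha)$. Hence $w_{N,m}\ge c\,\Omega_m$.

**Step 4: The lower bound $h^s$.** Let $\psi=\psi_0$. Choose a real Schwartz function $\vartheta$ with $\vartheta(0)=1$ and spectrum in $1/2\le|\zeta|\le1$. Choose $C_0$ such that $|\vartheta|\le1/2$ for $|x|\ge C_0$. For $y$ in a grid of $Q$ with spacing $C_0h$, put

$$f_y=\ell+c_0h^s\vartheta((\cdot-y)/h).$$

For small $c_0$ these functions belong to $\mathcal S$. There are at least $ch^{-2}$ of them, with mutual distances at least $c_0h^s/2$. By (8), the divergence of the data under $f_y$ from the data under $\ell$ is at most

$$N\|\psi_0*(f_y-\ell)\|_2^2\le Cc_0^2Nh^{2s+2\beta+2}=Cc_0^2\log N .$$

Fano's inequality (Tsybakov (2009), Chapter 2) bounds the average probability of identifying $y$ by $(Cc_0^2\log N+\log2)/\log(ch^{-2})$. This is below $1/2$ for small $c_0$ and large $N$. Thus $w_{N,m}\ge c_0h^s/4$. □

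#### Proof of Theorem 2

For $R\ge1$ put $y=R^4/m$. We have $c\le U\le T$, so we first evaluate $A_m(R)$ with $U$ replaced by $T^z$, $z\in\{0,1\}$. Then

$$R^{\iota/2}\tau=T^{-a-\iota/2},\qquad R^{\iota/2}\sigma\asymp\begin{cases}y^{1/2}\,T^{z+1-\iota/2},&\kappa>0,\\ y^{1/2}\,T^{z-(a+\iota)/2},&\kappa=0.\end{cases}$$

If $y\ge1$, or if the power of $T$ on the right is not positive, the minimum of the two expressions is largest at $T=1$. Otherwise it is largest where they cross. The result is

$$A_m(R)\asymp R^{-\iota/2}\min\{1,y^{\theta_i}\}, \tag{10}$$

with $i=1$ for $z=1$ and $i=2$ for $z=0$. Since $R^{\beta-\iota/2}\ge1$ and $R^{\beta-\iota/2}y^{\theta_i}=(R^{\lambda_i}/m)^{\theta_i}$, the supremum in (3) then has the order

$$\sup_{R\ge1}R^{-s}\min\{1,(R^{\lambda_i}/m)^{\theta_i}\}=m^{-\min\{\theta_i,\,s/\lambda_i\}} . \tag{11}$$

This proves the two general bounds.

For a single bead, $U=T$ at every blind frequency. These frequencies have bounded gaps, so restricting (11) to them changes only the constant. For a pair with an odd relation, $U\asymp1$ by Lemma 4(ii). □

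#### Proof of Theorem 3

Let $t=(\beta-\iota/2)/(a+\iota/2)$. From the definitions, $\lambda_1=\lambda_2+t\Delta$. For $R\ge1$ put $U_R=\min\{R^t,1/D(R)\}$.

Take $T=R^t$ if $\kappa>0$, and $T=\max\{1,U_R\}$ if $\kappa=0$. In both cases $T\le R^t$, so $R^\beta\tau(R,T)\ge1$. Moreover $(R^\beta\sigma(R,T))^2\asymp R^{\lambda_2}U_R^\Delta/m$. This uses $\lambda_2=2\beta-\iota+4+t(2-\iota)$ if $\kappa>0$, and $\lambda_2=2\beta-\iota+4$ if $\kappa=0$. Therefore

$$\Omega_m\ge cR^{-s}\qquad\text{for }m=R^{\lambda_2}U_R^\Delta\ge1 . \tag{12}$$

(i) Without an odd relation, Lemma 4(i) gives a sequence $R\to\infty$ along which $U_R\to\infty$. By (12), $m^{s/\lambda_2}\Omega_m\ge cU_R^{s\Delta/\lambda_2}\to\infty$.

With an odd relation, $U\asymp1$ for $R\ge R_0$, and these frequencies contribute $O(m^{-s/\lambda_2})$ by (11). The frequencies $R\le R_0$ contribute $O(m^{-\theta_1})$ by (10). Both $\theta_0$ and $\theta_1$ are at least $s/\lambda_2$, which proves (i).

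(ii) Along the sequence of Lemma 4(iii), $U_R\ge cR^{\min\{t,1\}}$. The exposure in (12) then satisfies $m\ge cR^{\lambda_3}$, so $\Omega_m\ge cm^{-s/\lambda_3}$.

For a ratio as in Lemma 4(iv), $U\le CR^{1+\epsilon}$. If $\kappa>0$, insert this bound into $\sigma$ and repeat the calculation leading to (10). If $\kappa=0$, use $UT^{-(a+\iota)/2}\le U^{\Delta/2}$. In both cases

$$A_m(R)\le CR^{-\iota/2}\big(R^{4+\Delta(1+\epsilon)}/m\big)^{\theta_2}.$$

As in (11), $\Omega_m=O\big(m^{-s/(\lambda_2+\Delta(1+\epsilon))}\big)$. Theorem 2 also gives $\Omega_m=O(m^{-s/\lambda_1})$, and the claim follows. □

#### Proof of Theorem 4

As in Neumann (1997), a perturbation of the PSF is cancelled by a perturbation of the specimen. Take $\psi_1$ and $\Theta$ from Lemma 3. By Pinsker's inequality we may fix $\varepsilon$ so that the total variation distance of the bead images is at most $\eta$.

For real $d_0$ with $\|d_0\|_s\le(L-1)/2$, define $d_1$ by $\mathcal Fd_1=(1-\Theta)\mathcal Fd_0$. Then $d_1$ is real and $\|d_1\|_s\le\|d_0\|_s$, so $f_i=\ell+d_i\in\mathcal S$ for $i=0,1$. Since $(1-\Theta)\mathcal F\psi_1=\mathcal F\psi_0$, we have $f_0*\psi_0=f_1*\psi_1$. Moreover,

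$$(f_0-f_1)(x)=(2\pi)^{-2}\int\Theta(\xi)\mathcal Fd_0(\xi)e^{i\xi\cdot x}d\xi . \tag{13}$$

(i) For $\rho'\ge1$ let

$$d_0(x)=c_0\langle R\rangle^{-s}\cos(Rv\cdot x)\,\big[\chi(x/\rho')-\chi(x)\big].$$

This function vanishes on $Q$. Also $\|d_0\|_s\le Cc_0$ uniformly in $R$ and $\rho'$, so a fixed small $c_0$ is admissible. As $\rho'\to\infty$, (13) at $x=0$ converges to

$$c_0\langle R\rangle^{-s}\Big[\Theta(Rv)-(2\pi)^{-2}\int\Theta(\xi)\mathcal F\chi(\xi-Rv)\,d\xi\Big].$$

The integral of $|\mathcal F\chi|$ along any circle is bounded by a constant, and $\Theta$ is supported in a ring of width $2/T$. The integral in brackets is therefore at most $C\varepsilon A\langle R\rangle^\beta/T$ in modulus.

By Lemma 3(ii) there is a constant $T_0\ge2$ such that, whenever $T\ge T_0\max\{1,1/R\}$, a sufficiently large $\rho'$ gives

$$|f_1(0)-\ell|\ge c\langle R\rangle^{-s}\min\{1,\langle R\rangle^\beta\tau(R,T),\langle R\rangle^\beta\sigma(R,T)\}. \tag{14}$$

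Here $A$ has been chosen as large as Lemma 3 permits.

Replacing $T$ by $T_0T$ changes $\tau$ and $\sigma$ by bounded factors. Hence, for suitable $R\ge1$ and $T$, the right side of (14) is at least a constant times the supremum in (3).

It remains to obtain the term $m^{-\theta_0}$. If $\kappa=0$, take $R=1$ and $T=T_0$. If $\kappa>0$, take $R=m^{-1/(2a+2)}$ and $T=T_0/R$. Then $RT=T_0$ and $U\asymp1$, so $\tau\asymp T^{-a}\asymp m^{-\theta_0}$ and $\sigma\asymp T/\sqrt m\asymp m^{-\theta_0}$. The better of the two constructions proves (i).

(ii) Use $\iota=1$, $d_0=d$, $R=R_*$ and $T=m^{1/(2a+4)}$. Then $U=T$ and $\tau\asymp\sigma\asymp T^{-a-1/2}$, so Lemma 3 applies with $A=cT^{-a-1/2}$. By part (iii) of that lemma, $\int\Theta\ge cT^{-a-3/2}$.

The function $\Theta$ is radial, nonnegative and concentrates on $|\xi|=R_*$, and $\mathcal Fd$ is continuous. Hence (13) equals $(2\pi)^{-2}\big(\int\Theta\big)(F(x)+o(1))$, where $F(x)$ is the average of $\mathcal Fd(\xi)e^{i\xi\cdot x}$ over that circle.

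The function $F$ is real analytic. It is the Fourier transform of a nonzero measure, so it is not identically zero, and it is nonzero at some $x\in Q$. At that point $|f_0-f_1|\ge cT^{-a-3/2}=cm^{-(2a+3)/(4a+8)}$. Under $(f_0,\psi_0)$, the surfaces enclose both $f_0$ and $f_1$ with probability at least $1-2\alpha-\eta$. □

### 6.2 Proofs of the auxiliary results

#### Proof of Lemma 1

(i) Write $B(z)=3z^{-3}\langle z\rangle\sin(z-\arctan z)$. The phase is increasing, and its derivative lies in $[1/2,1]$ for $z\ge1$. Together with $B(0)=1$, this gives the location of the zeros and the two-sided estimate. The bounds on the derivatives follow from the formula for $B$ when $|\xi|\ge1$, and from the smoothness of $\mathcal Fb_k$ when $|\xi|\le1$.

(ii) For $\iota=0$ the claim is obvious. For $\iota=1$ it follows from van der Corput's lemma (Stein (1993), Chapter VIII), in the form

$$\Big|\int_0^{2\pi}e^{iz\cos t}P(t)\,dt\Big|\le C(1+z)^{-1/2}\big(\|P\|_\infty+\|P'\|_\infty\big),\qquad z\ge0. \tag{15}$$

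(iii) The convolution of $b_k$ with $e^{i\xi\cdot x}\varphi(x/T)$ is $e^{i\xi\cdot x}G(\xi,x/T)$, where

$$G(\xi,y)=(2\pi)^{-2}\int\mathcal Fb_k(\xi+\zeta/T)\,\mathcal F\varphi(\zeta)\,e^{i\zeta\cdot y}d\zeta .$$

We have $\langle\xi+\zeta/T\rangle^{-2}\le2\langle\xi\rangle^{-2}\langle\zeta\rangle^2$. By (i) and the mean value theorem, $\mathcal Fb_k(\xi+\zeta/T)$ and each of its derivatives in $\zeta$ are bounded by

$$C\langle\xi\rangle^{-2}\big(D_k(|\xi|)+T^{-1}\big)\langle\zeta\rangle^3 .$$

Similarly, $\nabla\mathcal Fb_k(\xi+\zeta/T)$ and its derivatives in $\zeta$ are bounded by $C\langle\xi\rangle^{-2}\langle\zeta\rangle^2$. Integration by parts now bounds every Schwartz seminorm, in $y$, of $G$ and of $T^{-1}\nabla_\xi G$ by $C\langle\xi\rangle^{-2}(D_k(|\xi|)+T^{-1})$.

Put $y=x/T$. Then

$$T^{-1}\partial_R\big[e^{iRv\cdot x}G(Rv,y)\big]=e^{iRv\cdot x}\big[i(v\cdot y)\,G(Rv,y)+T^{-1}v\cdot\nabla_\xi G(Rv,y)\big].$$

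This proves (7) for $\iota=0$.

Since $b_k$ and $\varphi$ are radial, $G(Rv,y)$ and the last bracket are unchanged when $v$ and $y$ are rotated together. Their derivatives in the angle of $v$ are therefore at most $|y|$ times their gradients in $y$. Averaging over $v$ and applying (15) proves (7) for $\iota=1$. □

#### Proof of Lemma 2

By (6) and the definition of $u$, for $|\xi|\le1/h$,

$$|u\,\mathcal F\psi-1|\le\min\big\{2M^2+1,\ 2M\langle\xi\rangle^\beta|\hat\Psi-\mathcal F\psi|\big\}. \tag{16}$$

Indeed, if $u(\xi)=0$, the second entry of the minimum is at least 1. Campbell's formulas and the symmetry of $b_k$ give

$$\mathbb E\hat\Psi(\xi)=\int\psi\;\overline{b_k*\Phi_\xi},\qquad\mathrm{Var}\,\hat\Psi(\xi)=\frac1m\int|\Phi_\xi|^2(\kappa+b_k*\psi).$$

Let $|\xi|<1$. Then $\Phi_\xi$ is bounded, and $b_k*\Phi_\xi=e^{i\xi\cdot x}$ for $|x|\le T$. The bias is $O(T^{-a})$ and the variance is $O((\kappa T^2+1)/m)$. Hence $\mathbb E|\hat\Psi-\mathcal F\psi|\le Cm^{-\theta_0}$, as required.

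Let $|\xi|=R\ge1$ and write $D=D(R)>0$. If $T=1$, then $R^\beta A_m(R)=R^{\beta-\iota/2}\ge1$, so $R^s\Omega_m\ge1$ and the first bound in (16) suffices. Assume $T>1$. All frequencies between $R$ and $R_*$ are comparable with $R$, and $D_k\le D$ at all of them.

*Bias.* For $|x|\le T$, the convolution $b_k*\Phi_\xi(x)$ involves only points where $\chi(\cdot/T)=1$. Since $b_k*E_R=B(r_kR)E_R$ and $b_k*E_{R_*}=0$, we have $b_k*\Phi_\xi=E_R$ there. For general $x$, with $\varphi=\chi$ in Lemma 1(iii),

$$b_k*\Phi_\xi(x)=\frac{W_k(R,x)-W_k(R_*,x)}{B(r_kR)},\qquad|B(r_kR)|\asymp R^{-2}D .$$

If $TD\ge1$, apply (7) to the two terms separately. If $TD<1$, apply the mean value inequality and the bound on $\partial_RW_k$ in (7). In both cases $|b_k*\Phi_\xi(x)|\le CJ(R,x)$.

Also $\int\psi\,\overline{E_R}=\mathcal F\psi(\xi)$, where for $\iota=1$ we use that $\psi$ is radial. The bias is therefore at most

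$$C\int_{|x|>T}J(R,x)\psi(x)\,dx\le C\tau(R,T).$$

*Variance.* By Lemma 1(ii),

$$|\Phi_\xi(x)|\le CR^2\min\{|x|,1/D\}\,J(R,x)\,1_{\{|x|\le3T\}} .$$

The background contributes at most $C\kappa m^{-1}R^4U^2T^2(RT)^{-\iota}\le C\sigma(R,T)^2$.

Let $X$ have density $b_k*\psi$, so that $\mathbb P(|X|>y)\le Cy^{-a}$ for all $y>0$. The remaining contribution is at most

$$Cm^{-1}R^{4-\iota}\,\mathbb E\min\{|X|,U\}^{2-\iota}. \tag{17}$$

If $\kappa>0$, bound the expectation by $U^{2-\iota}\le CU^2$. Then (17) is at most $C\sigma(R,T)^2$.

If $\kappa=0$ and $a\ne2-\iota$, the expectation is at most $C\max\{1,U^{2-\iota-a}\}$. Then (17) is at most $C\sigma(R,1)^2+C\sigma(R,\max\{1,U\})^2$.

In all cases the variance is at most $C\max_{1\le T'\le T}\sigma(R,T')^2$. For $T'<T$ we have $\tau(R,T')>A_m(R)$, which forces $\sigma(R,T')\le A_m(R)$. By continuity this also holds at $T'=T$. Hence $\mathbb E|\hat\Psi-\mathcal F\psi|\le CA_m(R)$, and (16) and (3) complete the proof. □

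#### Proof of Lemma 3

For $\iota=0$,

$$\mathcal F\delta(\xi)=\tfrac12\varepsilon A\big[\mathcal F\varphi(T(\xi-Rv))+\mathcal F\varphi(T(\xi+Rv))\big].$$

For $\iota=1$, $\mathcal F\delta(\xi)$ is $\varepsilon ART$ times the average of $\mathcal F\varphi(T(\xi-Rv))$ over $v$. The proportion of directions with $|\xi-Rv|\le1/T$ is at most $1/(RT)$. If $|\xi|=R$, the proportion with $|\xi-Rv|\le1/(2T)$ is at least $c/(RT)$.

In both cases, therefore, $0\le\mathcal F\delta\le C\varepsilon A$ and $\mathcal F\delta(Rv)\ge c\varepsilon A$. The support lies in the stated ring, on which $R/2\le|\xi|\le3R/2$. In particular $\int\delta=0$. Since $A\le\langle R\rangle^{-\beta}$, we have $\mathcal F\delta\le\mathcal F\psi_0/2$ for small $\varepsilon_0$. This proves (ii). Part (iii) follows from $\int\mathcal F\delta=(2\pi)^2\delta(0)=(2\pi)^2\varepsilon A(R/T)\varphi(0)$ and $\varphi(0)>0$.

We next show that $|\delta(x)|\le C\varepsilon\langle x\rangle^{-2-a}$. By Lemma 1(ii),

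$$|\delta(x)|\le C\varepsilon A(RT)^\iota T^{-2}J(R,x)\langle x/T\rangle^{-2-a}.$$

For $|x|\ge T$, and for all $x$ if $\iota=0$, the claim follows from $A\le\tau(R,T)$.

Let $\iota=1$. The derivative of $y\mapsto(1+y)^{2+a}(1+Ry)^{-1/2}$ has the sign of an increasing linear function, so on $[0,T]$ this function is largest at an endpoint. The endpoint $T$ has just been treated. At $0$ we use $AR/T\le R\langle R\rangle^{-\beta}\le1$.

Thus $|\delta|\le\psi_0/2$ for small $\varepsilon_0$. By Assumption 3, $\psi_1\in\mathcal P_\iota$.

Finally, (7) and $D_k(R)+1/T\le2/U$ give

$$|b_k*\delta(x)|\le C\varepsilon A(RT)^\iota T^{-2}\langle R\rangle^{-2}U^{-1}J(R,x)\langle x/T\rangle^{-\nu}.$$

Assumption 3 gives

$$\kappa+b_k*\psi_0(x)\ge c(\kappa+T^{-2-a})\langle x/T\rangle^{-2-a}.$$

For $\nu=3+a$ we have $\int J(R,x)^2\langle x/T\rangle^{2+a-2\nu}dx\le CT^2(RT)^{-\iota}$. The divergence is therefore at most

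$$m\sum_k\int\frac{(b_k*\delta)^2}{\kappa+b_k*\psi_0}\le\frac{C\varepsilon^2A^2\,m\,(RT)^\iota}{\langle R\rangle^4U^2(\kappa T^2+T^{-a})}=\frac{C\varepsilon^2A^2}{\sigma(R,T)^2}\le C\varepsilon^2 .\qquad\square$$

#### Proof of Lemma 4

Let $\|\cdot\|$ denote the distance to the nearest integer. By Lemma 1(i),

$$D_k(R)=\frac\pi{r_k}\Big\|\frac{Rr_k}\pi-\frac12\Big\|+O(1/R). \tag{18}$$

(i) If $(n_k)$ is an odd relation, then

$$\frac12=\Big\|\sum_kn_k\Big(\frac{Rr_k}\pi-\frac12\Big)\Big\|\le\sum_k|n_k|\,\Big\|\frac{Rr_k}\pi-\frac12\Big\| ,$$

so $\liminf D(R)>0$ by (18).

For the converse we use Kronecker's theorem (Cassels (1957), Chapter III). A point $y$ of the torus $\mathbb R^K/\mathbb Z^K$ is a limit point of $R(r_1,\dots,r_K)/\pi$ as $R\to\infty$ if and only if $\sum n_ky_k$ is an integer for every integer relation $\sum n_kr_k=0$. Without an odd relation, $y=(\frac12,\dots,\frac12)$ has this property. Hence $\liminf D(R)=0$.

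(ii) By (i) and continuity, it suffices to exclude a blind frequency. Let $r_2/r_1=p/q$, where $p\ne q$ are positive integers. A blind frequency gives some $z>0$ with $\tan pz=pz$ and $\tan qz=qz$, that is,

$$e^{2ipz}=\frac{1+ipz}{1-ipz},\qquad e^{2iqz}=\frac{1+iqz}{1-iqz}.$$

The $q$th power of the first fraction then equals the $p$th power of the second. As rational functions of $z$ these powers have different poles, so the equation is nontrivial and $z$ is algebraic. Then $e^{2ipz}$ is algebraic too. This contradicts the Hermite–Lindemann theorem, by which the exponential of a nonzero algebraic number is transcendental (Baker (1975), Chapter 1).

(iii) Put $r=r_2/r_1$. At $R=z_l/r_1$ we have $D_1(R)=0$ and, by (18),

$$D_2(R)\le C\big(\|r(l+\tfrac12)-\tfrac12\|+1/l\big).$$

If $r=p/q$ with $p$ and $q$ both odd, the norm vanishes whenever $2l+1$ is a multiple of $q$.

If $r$ is irrational, we use Chebyshev's theorem (Khinchin (1964), Theorem 24): for each real $y$ there are infinitely many positive integers $l$ with $\|lr-y\|<3/l$. Take $y=(1-r)/2$.

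(iv) Restrict $r$ to a compact interval in $(0,\infty)$. The set of $r$ with $\min_j|rz_l-z_j|<l^{-1-\epsilon}$ is covered by $O(l)$ intervals of length $O(l^{-2-\epsilon})$. Apply the Borel–Cantelli lemma for each rational $\epsilon>0$, and discard the countably many ratios $z_j/z_l$. For almost every $r$ we obtain $D_2(z_l/r_1)\ge cl^{-1-\epsilon}$ for all $l$.

Given $R\ge1$, let $z_l/r_1$ be a zero of the first bead nearest to $R$. Then $l\asymp R$, and

$$2D(R)\ge D_1(R)+D_2(R)\ge D_2(z_l/r_1)\ge cR^{-1-\epsilon}.\qquad\square$$
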